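# Max-SAT Resolution, Upper Bounds and Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larrosa, Heras and de Givry proposed a calculus for weighted Max-SAT in which an upper bound $\top$ is part of the instance, resolution moves weight between clauses, and a clause becomes hard when falsifying it costs $\top$. Weights never become negative. Linear programming bounds are free of this restriction.

We determine how the two forms of inference are related. Suppose that weights may be rational and that a clause may be split on a variable. Then the length of a shortest refutation is polynomially related to the sum of two quantities. One is the resolution length of the underlying clauses. The other is the size of a Sherali–Adams proof with clause lemmas, whose coefficients are charged in units of $\top$.

The charge is necessary. We give 3-CNF formulas of size $k^{O(1)}$ for which closing the last unit of the gap between the bounds takes $1+2^k/\top$ steps, up to polynomial factors, for every $\top$ above a fixed polynomial in $k$. Hence some instances with hard clauses and polynomially bounded integer weights have refutations of width 3, while all their refutations, of any width, have length $2^{\Omega(k)}$. We also show that weighted dual-rail Max-SAT resolution is polynomially equivalent to Sherali–Adams. Finally, with integer weights it is PSPACE-complete to decide whether the empty clause can be derived in width 3.

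## 1 Introduction

Exact Max-SAT solvers depend on lower bounds. Larrosa, Heras and de Givry [14] argued that these bounds should be explained by logical steps, as resolution explains SAT solvers. Their calculus has a weighted resolution rule, Max-RES, an upper bound $\top$, and a hardening rule. They expressed many known bounding techniques in it, and built a solver whose resolution steps involve at most three variables. Max-RES is complete [5]. This leaves two questions: which bounds have short derivations, and how hard is it to make the best use of steps on three variables?

Later work compared the calculus with linear programming. Max-RES derivations give restricted Sherali–Adams proofs [8]. Allowing negative weights makes the calculus strictly stronger, and on hard clauses it then coincides with circular resolution and Sherali–Adams [1,4,15]. The closest result to ours is the intersection theorem of Göös et al. [10]. It says that a CNF has a small, narrow reversible resolution refutation exactly when it has such refutations in both resolution and unary Sherali–Adams. There the input clauses may be copied freely, one empty clause suffices, and there is no hardening. So that theorem does not tell which lower bounds can be reached.

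Our first contribution is a characterization of the whole calculus, with rational weights and the split rule (Theorem 8). Refutation length is governed by resolution length and by linear programming proofs whose coefficients are small *relative to $\top$*. One conflict produces a tiny lower bound. That bound can be lent to other clauses in place of negative weights, and it then grows geometrically. For instance, on Max-2-SAT and for each $d\ge3$, derivations of width $d$ reach exactly the Sherali–Adams bound of degree $d$. A related argument, with integer weights and no split rule, shows that weighted dual-rail Max-SAT resolution [3,13] has the full power of Sherali–Adams.

Our second contribution is a trade-off between length and $\top$, tight up to polynomial factors (Theorem 13). In resolution, a refutation of constant width has polynomial length, since there are few narrow clauses. We show that this fails in the calculus of [14]. Some instances with hard clauses and small integer weights can be refuted in width 3, yet have no short refutation of any width (Corollary 14). Adding a large enough constant to both bounds makes the same hard clauses easy.

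Our third contribution concerns the search for derivations. With integer weights, deciding whether width 3 suffices to derive the empty clause is PSPACE-complete, with or without the split rule (Theorem 17). For resolution, any fixed width is decidable in polynomial time, and the known completeness results need the width to be part of the input [2].

There are parallels in weighted constraint satisfaction. Finding an optimal integer arc consistency closure is NP-hard [7], while optimal simultaneous rational transfers are found by a linear program [6]. Using the weight of the empty clause as working material appears in [15], for a pigeonhole formula. Running a flow in many small portions is a standard device for continuous Petri nets [9].

Section 2 fixes the proof systems. Section 3 proves the characterization and its consequences. Section 4 presents the trade-off, and Section 5 the PSPACE-completeness result. Section 6 concludes. The appendices contain the lower bound and the removal of the split rule.

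## 2 Preliminaries on Max-SAT

### 2.1 The calculus

There are $n$ boolean variables. A clause is a set of literals on distinct variables, and $\Box$ is the empty clause. The function $[C]$ is 1 on the assignments that falsify $C$ and 0 elsewhere.

An *instance* $(\mathcal F,\top)$ consists of a positive integer $\top$ and a multiset of clauses with integer weights in $[1,\top]$. Clauses of weight $\top$ are *hard* and the others are *soft*. The cost of an assignment is the total weight that it falsifies. A *model* is an assignment of cost less than $\top$. The rules are the following.

- *Aggregation.* Replace $(C,u),(C,v)$ by $(C,\min\{u+v,\top\})$, or conversely. In particular, a hard clause can supply a copy of any weight and stay hard.
- *Max-RES.* If $A\vee B$ is not a tautology, replace $(x\vee A,m),(\bar x\vee B,m)$ by
$$(A\vee B,m),\quad (x\vee A\vee\bar B,m),\quad(\bar x\vee B\vee\bar A,m).$$
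If $B\setminus A=\{b_1,\dots,b_j\}$, in any order, then $x\vee A\vee\bar B$ stands for the $j$ *compensation clauses* $x\vee A\vee b_1\vee\dots\vee b_{i-1}\vee\bar b_i$. The last expression is read in the same way.
- *Hardening.* If the subclauses of $C$ in the formula have total weight at least $\top$, add $(C,\top)$.
- *Deletion.* Remove a clause. This covers absorption and the pure literal rule.
- *Split.* Replace $(A,m)$ by $(A\vee x,m),(A\vee\bar x,m)$.

Split is the neighborhood resolution equivalence of [14] read from right to left. It is treated as a separate rule in [8,15].

A *refutation* derives $(\Box,\top)$, which shows that there is no model. A derivation is *integral* if all its weights are integers, as in [14], and *fractional* if they may be rational. A fractional derivation is an integral one after multiplying all weights and $\top$ by a common denominator. The *width* is the largest size of a clause involved in a step. Compensation clauses count even when a hard clause absorbs them.

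It is convenient to break the rules into smaller steps. A *state* is a pair $(\mathcal H,w)$, where $\mathcal H$ is the set of hard clauses and $w$ is a formal nonnegative combination of clauses. For a variable $x$ not in $A$, put
$$\sigma_{A,x}=(A\vee x)+(A\vee\bar x)-A.$$
A *move* is one of the following, where the *amount* $m$ satisfies $0<m\le\top$.

- *Split or merge:* add $m\sigma_{A,x}$ or $-m\sigma_{A,x}$ to $w$, provided that the result is nonnegative.
- *Draw:* add $mC$ to $w$, for some $C\in\mathcal H$.
- *Discard:* decrease an entry of $w$.
- *Harden:* add $C$ to $\mathcal H$, provided that $\sum_{D\subseteq C}w(D)\ge\top$.

**Lemma 1.** A rule application can be simulated by $O(n)$ moves, and a move by $O(1)$ rule applications. Width and integrality are preserved.

*Proof.* Let $w$ record the soft weights. For Max-RES, split $x\vee A$ on the variables of $B\setminus A$ and $\bar x\vee B$ on those of $A\setminus B$. Then merge on $x$. If the premises are hard, first draw $\top$ from each, and finally harden the conclusions and discard their soft weight. The other rules are immediate.

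Conversely, maintain a formula in which the clauses of $\mathcal H$ are hard and every $C$ has weight at least $\min\{w(C),\top\}$. For a split or merge, separate the amount from the premises, keeping hard premises hard. Apply the rule and aggregate. Draws and discards require nothing, and a harden move is an application of hardening. ∎

From now on *length* is the number of moves. Splits, merges and draws can all be undone by moves.

**Example 2.** Max-RES on $(x\vee y,1),(\bar x\vee z,1)$ adds $\sigma_{x\vee y,z}+\sigma_{\bar x\vee z,y}-\sigma_{y\vee z,x}$. The result is $(y\vee z)+(x\vee y\vee\bar z)+(\bar x\vee\bar y\vee z)$.

**Remark 3.** Search is included in the calculus. To branch on $x$, split on $x$ every clause that does not mention it. Derive $(x,\top)$ from one half and $(\bar x,\top)$ from the other, and resolve. Thus a run of Max-DPLL [14] on an instance without models, using these rules at its nodes, gives a refutation of polynomially related length.

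### 2.2 Linear programming proofs

A linear programming proof is a collection of moves that need not be executable in any order.

**Definition 4.** An *LP proof* of $(C,b)$ from $(\mathcal H,w)$ is an identity between formal combinations of clauses,
$$w+\sum_{i=1}^s\lambda_i g_i=bC+J. \tag{1}$$
Here each $\lambda_i$ is a positive rational, $J\ge0$, and each $g_i$ is a clause of $\mathcal H$ or a vector $\pm\sigma_{A,x}$. The *size* is $s$ and the *norm* is $\|\lambda\|=\sum_i\lambda_i$. The *width* is the largest size of a clause in some $g_i$. An *LP refutation* of a CNF $H$ is an LP proof of $(\Box,b)$ from $(H,0)$ with $b>0$.

LP refutations are the flow formulation of circular resolution. They are polynomially equivalent to Sherali–Adams refutations with a variable for each literal [1]. By passing to a basic solution and scaling, we may assume that their coefficients are integers with polynomially many bits.

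The next lemma converts identities between functions into formal ones.

**Lemma 5.** Let $u$ be a combination of $j$ clauses of size at most $d$, with $\sum_Cu(C)[C]=0$. Then $u$ is a combination of at most $2^dj$ vectors $\sigma_{A,x}$ of width at most $d$. The absolute values of the coefficients sum to at most $2^d\sum_C|u(C)|$, and the coefficients are integers if $u$ is integral.

*Proof.* Repeatedly replace $A\vee\bar x$ by $A-(A\vee x)$, which differs from it by $\sigma_{A,x}$. Each clause of $u$ causes fewer than $2^d$ replacements. Only clauses without negative literals remain. Their functions are distinct products $\prod(1-x_i)$, which are linearly independent. So the remaining combination is zero. ∎

## 3 Simulating Linear Programming

### 3.1 Borrowing from the lower bound

To *borrow* $mC$ is to split $m\Box$ along the variables of $C$, obtaining $mC$ and at most $|C|$ side clauses. The side clauses are set aside. To *repay* is to merge them with $mC$, recovering $m\Box$. Each operation takes $|C|$ moves and has width $|C|$.

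The following lemma shows that one conflict is enough to carry out a whole LP proof.

**Lemma 6.** Let $w$ be integral. Suppose that $(\mathcal H,w)$ has an LP proof of $(\Box,b)$, with $0<b\le\top$, of size $s$ and norm at most $\kappa b$. Suppose also that its clauses, taken without weights, have a resolution refutation with $t$ steps. Then $w$ can be turned into $b\Box+J$ by a fractional derivation of length polynomial in $n,s,t,\kappa$ and $\log\top$, all of whose moves can be undone. The width is at most $d$ if the LP proof has width at most $d$ and each resolution step involves at most $d$ variables.

*Proof.* We may assume that $\kappa\ge1$ is a power of two. Write $g_i=g_i^+-g_i^-$ for the positive and negative parts. Each $g_i^-$ consists of at most two clauses.

*A round.* Suppose that the current state contains $\theta w+2\theta\kappa b\,\Box$, where $\theta\kappa b\le\top$. Borrow $\theta\lambda_ig_i^-$ for every $i$. Perform move $i$ with amount $\theta\lambda_i$ on these borrowed premises. Together with $\theta w$, we now hold
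$$\theta w+\theta\sum_i\lambda_ig_i^+=\theta\sum_i\lambda_ig_i^-+\theta(b\Box+J),$$
by (1). Repay all the loans. In $O(ns)$ moves, $\theta w$ has been replaced by $\theta(b\Box+J)$ and nothing else has changed.

*The first round.* Set $w/2$ aside. With the other half and with draws, carry out step $i$ of the resolution refutation by Max-RES with amount $2^{-i-1}$. Each premise is available, because each amount exceeds the sum of all later ones and the total is below $1/2$. We obtain $\Box$ with weight at least $2^{-t-1}$.

Let $\theta_0$ be the largest power of two not exceeding $2^{-t-2}/(\kappa\top)$. Run one round with $\theta=\theta_0$, using the half that was set aside. Then undo the resolution steps. The state is now
$$(1-\alpha)w+\alpha(b\Box+J) \tag{2}$$
with $\alpha=\theta_0$.

*Growth.* In state (2), with $\alpha\le1/2$, the weight $\alpha b$ of $\Box$ permits a round with $\theta=\alpha/(2\kappa)$. After $2\kappa$ such rounds, $\alpha$ has doubled. After $\log_2(1/\theta_0)$ doublings, $\alpha=1$. ∎

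### 3.2 The characterization

Hardening corresponds to proving clauses one after another.

**Definition 7.** Let $(\mathcal H,w)$ be the initial state of $(\mathcal F,\top)$. A *staged LP refutation* is a sequence of clauses $C_1,\dots,C_j=\Box$ together with, for each $i$, an LP proof of $(C_i,\top)$ from $(\mathcal H\cup\{C_1,\dots,C_{i-1}\},w)$. If these proofs have sizes $s_i$ and norms $\Lambda_i$, the *charged size* is
$$\sum_i\bigl(1+s_i+\lceil\Lambda_i/\top\rceil\bigr).$$

**Theorem 8.** For an instance without models, let

- $L$ be the least length of a fractional refutation,
- $R$ be the least length of a resolution refutation of its clauses, taken without weights, and
- $S$ be the least charged size of a staged LP refutation.

Then each of $L$ and $R+S$ is bounded by a fixed polynomial in the other and in the bit length of the instance.

*Proof.* Take a refutation with $L$ moves. Ignoring weights, each move amounts to at most two steps of resolution or weakening. Weakenings can be eliminated, so $R\le2L$.

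Let $C_1,C_2,\dots$ be the clauses that are hardened, up to $\Box$. Consider the moment at which $C_i$ is hardened. Adding up the earlier splits, merges and draws gives an identity
$$w+\sum_l\lambda_lg_l=w'+(\text{discarded weight}),$$
where $w'$ is the current vector. Its size is at most $L$ and its norm is at most $L\top$. Choose portions of the subclauses of $C_i$ in $w'$ with total weight $\top$, and split each portion until it reaches $C_i$. This adds at most $n(|\mathcal F|+2L)$ terms, of total norm at most $n\top$. The result is an LP proof of $(C_i,\top)$, so $S$ is polynomially bounded.

For the converse, we harden the clauses of a staged refutation in order. Suppose that $C=C_i$ is next. Consider the linear map that sends a clause $D$ to zero if it contains the negation of a literal of $C$, and to $D\setminus C$ otherwise. This is restriction by the assignment that falsifies $C$. It sends each $\sigma_{A,x}$ to zero or to another vector of that form, and it sends $C$ to $\Box$.

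The restricted state therefore has an LP proof of $(\Box,\top)$ of size at most $s_i$ and norm at most $\Lambda_i$. Its clauses have a resolution refutation of length at most $R$. Lemma 6 applies with $b=\top$ and $\kappa=1+\lceil\Lambda_i/\top\rceil$.

In the unrestricted state, split each surviving soft clause $D$ until it reaches $D\vee C$. Do the same after each draw. Run the derivation of Lemma 6 with $C$ added to every clause. This gives $C$ weight at least $\top$. Harden $C$ and undo all the other moves. The soft part is $w$ again and $C$ remains hard. Each stage takes polynomially many moves. ∎

The amounts in this simulation are powers of two, input weights, or coefficients $\lambda_i$ times powers of two. All exponents are polynomially bounded, so bit length also grows only polynomially.

### 3.3 Bounded width

Let $\mathcal F$ have clauses of size at most $d$ and total weight $W<\top$, so that no clause can become hard. The Sherali–Adams bound $B_d$ is the largest $b$ for which the cost function equals $b+\sum_{|C|\le d}J(C)[C]$ with $J\ge0$.

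**Corollary 9.** For such a formula, the largest weight of $\Box$ reached by a fractional derivation of width at most $d$ is $B_d$ if the clauses have a resolution refutation whose steps involve at most $d$ variables. Otherwise it is 0. For fixed $d$, it is computable in polynomial time. For Max-2-SAT and $d\ge3$ it always equals $B_d$, and it is reached in length polynomial in $n^d$ and $W$.

*Proof.* Splits and merges preserve the cost function, so the weight never exceeds $B_d$. A positive weight gives a resolution refutation of the stated kind, by ignoring weights and eliminating weakenings.

Suppose that such a refutation exists. It needs only $n^{O(d)}$ steps, and carrying it out with small amounts shows that $B_d>0$. Averaging the identity that defines $B_d$ over all assignments gives $\sum_CJ(C)\le2^dW$. Lemma 5 gives an LP proof of $(\Box,B_d)$ of width at most $d$, size $n^{O(d)}$ and norm $O(4^dW)$. Now apply Lemma 6. Both the linear program and the resolution closure take polynomial time for fixed $d$.

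A satisfiable formula has $B_d=0$. An unsatisfiable 2-CNF without $\Box$ has simple implication paths from some $x$ to $\bar x$ and back. They give a tree-like refutation whose steps involve at most three variables, and which uses each input clause at most four times. Hence $B_d\ge1/4$, and we may take $\kappa=O(4^dW)$. ∎

### 3.4 Raising the upper bound

For a CNF $H$ and an integer $K\ge0$, let $H^K$ be the instance with the clauses of $H$ hard, the soft clause $(\Box,K)$, and $\top=K+1$. Its lower bound is one unit short of its upper bound. Its models are those of $H$, whatever $K$ is. For $K=0$ this is the embedding of SAT given in [14].

For these instances, fractions can be avoided.

**Lemma 10.** Suppose that $H$ has an LP refutation of size $s$ with integer coefficients, and let $K\ge12s$. Then $H^K$ has an integral refutation of no greater width and of length $O(ns+s\|\lambda\|/K)$.

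*Proof.* Write the refutation as $\sum_i\lambda_ig_i=b\Box+J$, with $b\ge1$. Put $T=\lceil6\|\lambda\|/K\rceil$. For each $i$, borrow $\lceil\lambda_i/T\rceil+1$ units of each of the at most three clauses in $g_i$. The total is at most $3\|\lambda\|/T+6s\le K$.

For $\tau=1,\dots,T$, go through the moves and raise the cumulative amount $a_i$ of move $i$ to $\lfloor\tau\lambda_i/T\rfloor$. Throughout pass $\tau$ we have $|a_i-\tau\lambda_i/T|\le\lambda_i/T+1$. Moreover,
$$\sum_ia_ig_i=\frac\tau T(b\Box+J)+\sum_i\Bigl(a_i-\frac{\tau\lambda_i}T\Bigr)g_i.$$
The first term is nonnegative and the loans cover the second. So no weight becomes negative. After pass $T$, repay the loans. The weight of $\Box$ is at least $K+b\ge\top$. ∎

**Corollary 11.** The least length of an integral refutation of $H^K$, minimized over $K$, is polynomially related to the least size of an LP refutation of $H$. A value of $K$ with polynomially many bits suffices.

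*Proof.* One direction is Lemma 10 with $K=12\|\lambda\|$.

For the other, Theorem 8 gives stages $K\Box+\sum\lambda g=(K+1)C_i+J$. Restrict stage $i$ by the assignment falsifying $C_i$, add $C_i$ to every clause, and cancel $KC_i$. A weakened hard clause can be obtained from the original by splits, with the side clauses moved into $J$. This gives an LP proof of $(C_i,1)$ from $H\cup\{C_1,\dots,C_{i-1}\}$ with no soft part. Substitute these proofs into one another and collect equal terms. ∎

The *dual-rail encoding* [3,13] raises the upper bound in a different way. It replaces $x_i$ by $\bar q_i$ and $\bar x_i$ by $\bar p_i$ in the clauses of $H$, which stay hard. It adds the hard clauses $\bar p_i\vee\bar q_i$ and the soft clauses $(p_i,K_i),(q_i,K_i)$. A *weighted dual-rail refutation* chooses the integers $K_i$, written in binary, and derives $(\Box,\top)$ for $\top=1+\sum_iK_i$. It is integral and uses only aggregation and Max-RES. Bonet and Levy [4] showed that circular resolution simulates this system. The converse also holds.

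**Corollary 12.** Weighted dual-rail Max-SAT resolution is polynomially equivalent to Sherali–Adams.

*Proof.* Substitute $p_i=x_i$ and $q_i=\bar x_i$ in a dual-rail refutation, sending tautologies to zero. Each move becomes a move or disappears. The soft clauses become $K_ix_i+K_i\bar x_i$, which is a split of $K_i\Box$. We obtain a refutation of $H^K$ with $K=\sum_iK_i$, and Corollary 11 applies. For the other direction, see Appendix B. ∎

## 4 Length versus Upper Bound

We now show that the term $\|\lambda\|/K$ in Lemma 10 cannot be avoided. The formulas describe an exact cover problem whose counting equations are inconsistent by an exponentially small margin.

### 4.1 The formulas

Let $k\ge2$, $Q=26k$ and $N=Q+432kQ^3$. There are disjoint *classes* of points $U_i,V_i$ for $0\le i\le k$. Both have size $N$ if $i=0$, size $3N$ if $0<i<k$, and size $2N+1$ if $i=k$. For $1\le i\le k$ there are two *types* of triples,
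$$A_i=U_{i-1}\times U_i\times V_i,\qquad B_i=V_{i-1}\times U_i\times V_i.$$

The formula $H_k$ says that some set of triples covers every point exactly once. It has a variable $x_e$ for each triple. For each point $p$, list the triples through $p$ as $e_1,\dots,e_d$, and introduce variables $y_{p,0},\dots,y_{p,d}$. Impose the integer equations
$$y_{p,0}=0,\qquad y_{p,j}=y_{p,j-1}+x_{e_j}\ \ (1\le j\le d),\qquad y_{p,d}=1. \tag{3}$$
For each equation, $H_k$ has one clause for each violating assignment of its variables. So $H_k$ is a 3-CNF with $O(kN^3)=O(k^{13})$ clauses.

### 4.2 The trade-off

**Theorem 13.**

(a) For every $K\ge0$, every fractional refutation of $H_k^K$, of any width, has length at least $2^k/(12(K+1))$.

(b) There is a $K_0=O(k^{13})$ such that, for every $K\ge K_0$, the instance $H_k^K$ has an integral refutation of width 3 and length $k^{O(1)}(1+2^k/K)$.

*Proof.* For (a), see Appendix A.

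For (b), the equations (3) of a point add up, with suitable signs, to $\sum_{e\ni p}x_e=1$. Put $t_i=\sum_{e\in A_i\cup B_i}x_e-2N$. Summing over $U_0\cup V_0$, over $U_i\cup V_i$ for $0<i<k$, and over $U_k$ shows that the forms
$$\ell_0=t_1,\qquad \ell_i=2t_i+t_{i+1},\qquad \ell_k=t_k-1$$
are signed sums of the equations. They satisfy
$$\sum_{i=0}^{k-1}(-2)^{k-1-i}\ell_i-\ell_k=1.$$

The difference of the two sides of an equation in (3) is a combination of the functions $[C]$ of its clauses, with coefficients in $\{\pm1,\pm2\}$. Therefore
$$\sum_{C\in H_k}u(C)[C]=1 \tag{4}$$
for integers $|u(C)|\le2^{k+1}$. Apply Lemma 5 to $u-\Box$, and move the negative part of $u$ to the right-hand side. We obtain an LP refutation with integer coefficients, width 3, size $O(k^{13})$ and norm $O(2^kk^{13})$. Lemma 10 finishes the proof. ∎

At $K=K_0$ the instance has narrow refutations and no short ones. The next corollary shows that this does not depend on the split rule.

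**Corollary 14.** There are instances with $k^{O(1)}$ clauses and $\top=k^{O(1)}$ that have an integral refutation of width 3 using only aggregation and Max-RES, while every refutation has length at least $2^k/k^{O(1)}$. The lower bound allows any width, rational weights, split, hardening and search.

*Proof.* See Appendix B. ∎

**Corollary 15.** The formulas $H_k$ have weighted dual-rail refutations of polynomial size. With polynomially bounded weights, their dual-rail refutations have length at least $2^k/k^{O(1)}$.

*Proof.* Apply Corollary 12 to the LP refutation above. For the lower bound, combine the substitution in the proof of Corollary 12 with Theorem 13(a). ∎

**Remark 16.** Identity (4) is a Nullstellensatz refutation over $\mathbb Z$, of degree 3 and polynomial bit length. By Lemma 10 and Theorem 13(a), every LP refutation of $H_k$ with integer coefficients has norm $2^{\Omega(k)}$. So neither unary Sherali–Adams nor unary Nullstellensatz simulates Nullstellensatz over $\mathbb Z$ on CNF formulas. The latter question is raised in [10].

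## 5 The Complexity of Narrow Inference

With rational weights and split, Corollary 9 computes the best bound of a given width. With integer weights, even the first unit is hard to find.

**Theorem 17.** The following problem is PSPACE-complete. Given a 3-CNF with integer weights written in unary, and $\top$ larger than its total weight, decide whether an integral derivation of width at most 3 produces the empty clause. This holds with or without the split rule.

A state has $O(n^3)$ entries, each less than $\top$. So the problem is in nondeterministic polynomial space, and hence in PSPACE. The rest of this section proves hardness. Here we write clauses as words, so that $\bar auv$ means $\bar a\vee u\vee v$.

### 5.1 The reduction

A *constraint graph* has edge weights $\omega_e\in\{1,2\}$. An orientation is *legal* if every vertex has incoming weight at least 2. Hearn and Demaine [12] proved the following problem PSPACE-complete: given a legal orientation and an edge, can that edge be reversed by a sequence of single reversals through legal orientations?

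We view this as a word problem in a commutative monoid, in the manner of [16]. Let $\mathbb M$ have a generator $s_i$ for each vertex $i$. For each edge $e=\{i,j\}$, it has generators $e_i,e_j$ and the relation
$$e_i+\omega_es_i=e_j+\omega_es_j.$$
Encode a legal orientation by taking $e_i$ for each edge $e$ pointing to $i$, and one $s_i$ for each unit of incoming weight at $i$ beyond 2. Applying a relation to such a sum is exactly a legal reversal.

Let $m_0$ encode the given orientation, and let $t$ be the generator of the given edge in the reversed direction. Write $g\le h$ if $h=g+g'$ in $\mathbb M$ for some $g'$. The answer is yes exactly when $t\le m_0$.

Break each relation into equations $p=q+r$ on three distinct symbols. If $\omega_e=1$, use $z_e=e_i+s_i$ at each end $i$. If $\omega_e=2$, use $z_{e,i}=e_i+s_i$ and $z_e=z_{e,i}+s_i$ at each end. The new symbols name elements of $\mathbb M$, and all these equations hold there.

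The formula has three parts.

*Tokens.* Each symbol $g$ has its own variables $u_g,v_g$. The clause $u_gv_g$ has as weight the multiplicity of $g$ in $m_0$.

*Hubs.* Each equation $p=q+r$ has its own variable $a$, called its hub, and nine clauses of weight 1:
$$\bar au_gv_g,\quad au_g\bar v_g\quad(g\in\{p,q,r\}),\qquad a\bar u_p,\qquad au_qu_r,\qquad a\bar u_q\bar u_r.$$

*The ending.* This is a set $\mathcal G$ of ternary clauses of weight 1, which turns $u_tv_t$ into $\Box$. It uses two patterns:
$$l_1l_2+\bar l_1l_2l_3\ \longrightarrow\ l_2l_3+l_1l_2\bar l_3, \tag{5}$$
$$l_1l_2+\bar l_1l_2c+l_1\bar l_2\bar c\ \longrightarrow\ l_2c+l_1\bar c. \tag{6}$$
Pattern (5) is one Max-RES step, and its inverse has the same form. Pattern (6) is (5) followed by a merge on $l_2$.

First apply (5) with $\bar u_tv_t\bar c_0$, where $c_0$ is new, to obtain $v_t\bar c_0$. Apply (6) three times, each time with a new variable, to obtain four binary clauses. Take new variables $y,z$, and assign to each of the four clauses a different sign pattern $\tilde y\tilde z$. Move each clause by three applications of (5),
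$$l_1l_2\to l_2c\to c\tilde y\to\tilde y\tilde z,$$
with its own new variable $c$. Three merges then give $\Box$.

Let $\mathcal G$ consist of the ternary premises displayed in these uses of (5) and (6). Two clauses of $\mathcal G$ on the same variables differ in all three signs. The only variables that $\mathcal G$ shares with the other parts are $u_t$ and $v_t$, and only $\bar u_tv_t\bar c_0$ mentions $u_t$.

### 5.2 Correctness

The first lemma shows that Max-RES can follow a sequence of reversals.

**Lemma 18.** If $t\le m_0$, then $\Box$ has an integral derivation of width 3 without the split rule.

*Proof.* Consider the Max-RES step
$$a+\bar auv\ \longrightarrow\ uv+a\bar u+au\bar v. \tag{7}$$
It is undone by applying (5) to $uv$ and $au\bar v$, and then merging $au$ with $a\bar u$.

Let $a$ be the hub of $p=q+r$. Undoing (7) turns $u_pv_p$ into $a$. Then (7) turns $a$ into $u_qv_q$ and $a\bar u_q$. Two applications of (5), with $au_qu_r$ and $\bar au_rv_r$, turn $a\bar u_q$ into $au_r$ and then into $u_rv_r$. All the other premises and conclusions are among the nine clauses of the hub, and no premise is used twice. The whole sequence can be run backwards.

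Thus a token for $p$ can be exchanged for tokens for $q$ and $r$, and conversely. Successive reversals of an edge use each of its equations in alternating directions. Each use restores what the previous one consumed, so one copy of each hub clause suffices. We reach $u_tv_t$ and finish with $\mathcal G$. ∎

The second lemma shows that no other derivation does better.

**Lemma 19.** If $t\not\le m_0$, then no integral derivation of width at most 3 produces $\Box$, even with the split rule.

*Proof.* A *signature* is a clause $a$, for a hub $a$, or a clause $u_gv_g$, for a symbol $g$. We attach sets of variables, with values in $\mathbb M$, to each signature.

- The signature $u_gv_g$ has one set, of value $g$. It consists of $u_g$, $v_g$ and the hubs of all equations that mention $g$.
- The hub $a$ of $p=q+r$ has the set $\{a,u_p,v_p,u_q,v_q\}$, of value $q$, and the set $\{a,u_p,v_p,u_r,v_r\}$, of value $r$.

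A set *agrees* with a clause if it contains all variables occurring positively in the clause and none occurring negatively. If $|C|\le3$ and $C$ contains a signature, let $\phi(C)$ be the total value of the sets of that signature that agree with $C$. If $C$ contains no signature, let $\phi(C)=\infty$, a new absorbing element.

This is well defined. If $C$ contains two hubs, each gives the value 0. The only other way to contain two signatures is $C=au_gv_g$. If the equation of $a$ does not mention $g$, both give 0. Otherwise both give $g$, where the case $g=p$ uses $p=q+r$.

Next, for $|A|\le2$ we have
$$\phi(A)=\phi(Ax)+\phi(A\bar x).$$
If $A$ contains a signature, each of its sets that agrees with $A$ agrees with exactly one of the two extensions. If $A$ contains none, then neither does $A\bar x$, and both sides are $\infty$. So splits and merges preserve the total value. Hub clauses have value 0 and the token of $g$ has value $g$. The clauses outside $\mathcal G$ therefore start with total value $m_0$.

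No clause can become hard. We claim that every state consists of some clauses of $\mathcal G$, not yet used, and a remainder whose total value is finite and $\le m_0$. Discards preserve this, and so do splits and merges within the remainder.

A clause of $\mathcal G$ cannot be split in width 3. It can be merged only with a clause on the same variables that differs in one sign. No such partner is in $\mathcal G$. A partner in the remainder contains a signature, so it must be $u_tv_t\bar c_0$. That clause has value $t$, which would give $t\le m_0$. This proves the claim. Since $\phi(\Box)=\infty$, the empty clause never appears. ∎

The reduction takes polynomial time, so Lemmas 18 and 19 complete the proof of Theorem 17.

## 6 Conclusions and Future Work

With rational weights and split, the calculus of [14] falls short of linear programming for only two reasons. It needs a first conflict that resolution can find, and it pays for coefficients that are large compared with $\top$. The second limitation makes the upper bound a resource that can be traded against length. With integer weights, restricting the width guarantees neither short derivations nor, unless P = PSPACE, an efficient way to decide whether one exists.

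Several questions remain. Theorem 8 does not characterize integral refutations, nor refutations without split. Corollary 14 uses hard clauses, and we do not know whether it has an analogue with small weights in which no clause can become hard. Finally, the reduction in Theorem 17 uses ternary input clauses. The complexity of integral inference of width 3 on Max-2-SAT and Max-Cut is left open.

## A The Lower Bound

In this appendix we prove Theorem 13(a). We first make every clause of a short refutation depend on few points, by an encoding argument in the style of Razborov [17]. We then give clauses values that are almost additive under splits. These values come from counting formulas evaluated at non-integer arguments, an idea used by Grigoriev [11]. We write $(z)_j=z(z-1)\cdots(z-j+1)$.

Give each variable an *owner*. The owner of $y_{p,j}$ is $p$, and the owner of $x_e$ is a fixed point of $e$. A *matching* is a set of disjoint triples. A matching that covers the owner of a variable gives it a value. Namely, $x_e$ is true if the covering triple is $e$, and $y_{p,j}$ is true if the covering triple is among $e_1,\dots,e_j$. An equation in (3) holds whenever all its variables have values.

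For a literal $l$, let $\Phi(l)$ be the set of triples through its owner that make $l$ true. For a clause, let $\Phi(C)=\bigcup_{l\in C}\Phi(l)$.

A *restriction* $\rho$ is a matching with exactly $N-Q$ triples of each type. The points that it does not cover are *free*, and so are the triples made of free points. The number $f_X$ of free points in a class $X$ is $Q$, $3Q$ or $2Q+1$, for the first, middle and last classes respectively. Call $\rho$ *bad* for $C$ if $\rho\cap\Phi(C)=\emptyset$ and $\Phi(C)$ contains $k$ disjoint free triples.

**Lemma 20.** For every clause $C$, at most a fraction $8^{-k}$ of the restrictions are bad for $C$.

*Proof.* Add $k$ such triples to a bad $\rho$, obtaining $\rho'$. Since $\rho=\rho'\setminus\Phi(C)$, this map is injective.

The number of matchings with $m_E$ triples of each type $E$ is
$$\prod_X(|X|)_{c_X}\Big/\prod_Em_E!,$$
where $c_X$ is the sum of $m_E$ over the types that use $X$. If all $m_E\ge N-Q$, increasing one of them by 1 multiplies this number by at most $(3Q)^3/(N-Q)$. There are at most $(2k)^k$ ways to choose the types of $k$ additional triples. The fraction is therefore at most $(54kQ^3/(N-Q))^k=8^{-k}$. ∎

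Fix a refutation of $H_k^K$ with $L$ moves. We may assume that $L\le2^k$. From now on, clauses range over $\Box$ and the at most $3L$ clauses that are split, merged, produced, drawn, discarded or hardened. These include every clause that ever has positive soft weight.

As $(3\cdot2^k+1)8^{-k}<1$, some $\rho$ is bad for none of them. Fix it. If $\rho$ meets $\Phi(C)$, put $P_C=\emptyset$. Otherwise let $P_C$ be the set of points of a maximal family of disjoint free triples in $\Phi(C)$. In that case every free triple of $\Phi(C)$ meets $P_C$. In both cases $|P_C|\le3k$.

For a set $P$ of free points, let $\mathcal M(P)$ consist of the matchings of free triples that cover $P$ and whose triples all meet $P$. If $P\subseteq P'$, each member of $\mathcal M(P')$ contains exactly one member of $\mathcal M(P)$.

Say that $M$ *falsifies* $C$ if $\rho\cup M$ is disjoint from $\Phi(C)$. For $P\supseteq P_C$ and $M\in\mathcal M(P)$, this depends only on the member of $\mathcal M(P_C)$ contained in $M$.

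For the types $E=A_i$ and $E=B_i$, put $z_E=Q+\frac12(-2)^{i-k}$. The sum of $z_E$ over the types that use $X$ equals $f_X$, except for $X=U_0$ and $X=V_0$, where the error is $2^{-k}$ in absolute value. For a matching $M$ of at most $13k=Q/2$ free triples, with counts $m_E$ and $c_X$ as above, define
$$\mu(M)=\prod_E(z_E)_{m_E}\Big/\prod_X(f_X)_{c_X}>0.$$
Put $\varepsilon=2^{1-k}$.

**Lemma 21.** Let $P\subseteq P'$ be sets of free points with $|P'|\le13k$, and let $M\in\mathcal M(P)$. The sum of $\mu$ over the extensions of $M$ in $\mathcal M(P')$ lies between $(1-\varepsilon)\mu(M)$ and $(1+\varepsilon)\mu(M)$.

*Proof.* Add the points one at a time. A point that is already covered changes nothing. Let $p\in X$ be uncovered, and let $E$ be a type with classes $X,Y,Z$. There are $(f_Y-c_Y)(f_Z-c_Z)$ available triples of type $E$ through $p$. Each multiplies $\mu$ by
$$\frac{z_E-m_E}{(f_X-c_X)(f_Y-c_Y)(f_Z-c_Z)}.$$
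Summing over all triples and types gives the factor $(\sum_Ez_E-c_X)/(f_X-c_X)$. Since $f_X-c_X\ge13k$, this differs from 1 by at most $2^{-k}/(13k)$. A product of at most $13k$ such factors differs from 1 by at most $\varepsilon$. ∎

Call $C$ *live* if some member of $\mathcal M(P_C)$ falsifies it. The empty clause is live. No clause of $H_k$ is live: a falsifying matching would extend to cover the owners of its variables, and would then violate an equation in (3).

Let $C^*$ be the first live clause to be hardened. Put $P^*=P_{C^*}$, and let $M^*\in\mathcal M(P^*)$ falsify $C^*$. For $P\supseteq P^*\cup P_C$ with $|P|\le13k$, define
$$\nu_P(C)=\frac1{\mu(M^*)}\sum\{\mu(M): M\in\mathcal M(P),\ M\supseteq M^*,\ M\text{ falsifies }C\}.$$
Let $\nu(C)=\nu_{P^*\cup P_C}(C)$, and extend $\nu$ linearly. By Lemma 21,
$$0\le\nu(C)\le2,\qquad|\nu_P(C)-\nu(C)|\le2\varepsilon.$$
We use three properties of $\nu$.

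1. Every clause that is drawn before $C^*$ is hardened has value 0, because it is not live.
2. We have $\nu(\Box)=1$, and $\nu(D)\ge1-\varepsilon$ for $D\subseteq C^*$. Indeed, every extension of $M^*$ falsifies $C^*$, and hence $D$.
3. Every split or merge of the refutation satisfies $|\nu(\sigma_{A,x})|\le6\varepsilon$.

To check the third property, let $P$ consist of $P^*$, $P_A$, $P_{A\vee x}$, $P_{A\vee\bar x}$ and the owner of $x$ if it is free. Then $|P|\le12k+1$. For $M\in\mathcal M(P)$, the matching $\rho\cup M$ meets exactly one of $\Phi(x)$ and $\Phi(\bar x)$. So $\nu_P(A)=\nu_P(A\vee x)+\nu_P(A\vee\bar x)$, and each of the three terms is within $2\varepsilon$ of its value under $\nu$.

Now follow $\nu(w)$ along the refutation. It starts at $K$. Until $C^*$ is hardened, draws, discards and hardenings do not increase it. A split or merge has amount at most $K+1$, so it adds at most $6\varepsilon(K+1)$. When $C^*$ is hardened, its subclauses have total weight at least $K+1$. Therefore
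$$(K+1)(1-\varepsilon)\le K+6\varepsilon(K+1)(L-1).$$
This gives $1\le6\varepsilon(K+1)L$, that is, $L\ge2^k/(12(K+1))$. ∎

## B Removing the Split Rule

Suppose that $n\ge3$, and let $\mathcal B$ be the set of all clauses of size 2 or 3. With unit weights, it has constant cost $\beta=\binom n2+\binom n3$. It is obtained from $\beta\Box$ by $O(n^3)$ splits, and merges turn it back into $\beta\Box$. A merge is a case of Max-RES.

**Lemma 22.** Suppose that a copy of $\mathcal B$ with weight $m$ has been set aside. Then a split of amount at most $m$ on a nonempty clause $C$ can be carried out by $O(n)$ steps of aggregation and Max-RES. The copy is restored, and the width is $\max\{3,|C|+1\}$.

*Proof.* Let $y$ be the splitting variable. First let $C=l\vee A$, with $A=a_1\vee\dots\vee a_j$ and $j\ge1$. Resolving $C$ with $\bar l\vee y$ gives $A\vee y$, $C\vee\bar y$ and the clauses
$$D_i=\bar l\vee y\vee a_1\vee\dots\vee a_{i-1}\vee\bar a_i\qquad(1\le i\le j).$$
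Resolving $A\vee y$ with $D_j$ gives $C\vee y$ and $\bar l\vee y\vee a_1\vee\dots\vee a_{j-1}$. Merging the latter with $D_{j-1},\dots,D_1$ restores $\bar l\vee y$.

Now let $C=l$, and take a third variable $z$. Resolving $l$ with $\bar l\vee y\vee z$ gives $y\vee z$, $l\vee\bar y$ and $l\vee y\vee\bar z$. Resolving the first and last of these gives $l\vee y$ and restores $\bar l\vee y\vee z$. ∎

To avoid splitting $\Box$, we store $m\Box$ as $mz+m\bar z$ for some variable $z$. Splitting both clauses on $y$ and merging on $z$ changes this pair into $my+m\bar y$. The pair is merged only at the end of the derivation.

**Proof of Corollary 14.** Let $K=K_0$, and let $z$ be a variable of $H_k$. Take the hard clauses $H_k$, the soft clauses $(z,K),(\bar z,K)$, and $\mathcal B$ with unit weights. Put $\top=K+\beta+1$.

Break the splits, merges and draws of Theorem 13(b) into moves of amount 1, and apply Lemma 22. This yields $(K+1)\Box$, and merging $\mathcal B$ yields $\beta\Box$ more. On the other hand, the instance can be derived from $H_k^{K+\beta}$ by polynomially many splits. The lower bound follows from Theorem 13(a) and Remark 3. ∎

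**End of the proof of Corollary 12.** Suppose that $H$ has an LP refutation.

*Connected formulas suffice.* Let $H=H_1\cup H_2$ on disjoint sets of variables. Write each clause as $C^1\vee C^2$ accordingly, and project the vectors $\sigma_{A,x}$ of the refutation onto the two sides. Suppose that neither $H_i$ has an LP refutation using these projections. By Farkas' lemma, there are nonnegative functions $\nu_i$ on clauses, with $\nu_i(\Box)=1$, that vanish on $H_i$ and on the projected vectors. Applying $C\mapsto\nu_1(C^1)\nu_2(C^2)$ to the refutation gives $0\ge b$, a contradiction.

So some connected component has an LP refutation of no greater size, and linear programming finds it. For each variable outside that component, resolving $(p_i,K_i)$ with $\bar p_i\vee\bar q_i$ and then with $(q_i,K_i)$ yields $K_i\Box$. A component with at most one variable is refuted directly. We therefore assume that $H$ is connected and has $n\ge2$ variables. Below, $\mathcal B$ is taken over the $2n$ variables of the encoding.

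*A first copy of $\mathcal B$.* Ignore weights for a moment. Resolving $p_i$ or $q_i$ with $\bar p_i\vee\bar q_i$ shows that all unit clauses are derivable. Resolving with a unit removes any literal from a clause. It also produces $\bar a\vee\bar b$ from $a\vee b$.

Call two variables *linked* if some binary clause on them is derivable. The graph of links is connected, because $H$ is. Two adjacent links can be given the form $a\vee b$ and $\bar b\vee c$. They produce $a\vee c$ and $a\vee b\vee\bar c$, hence $a\vee\bar c$, and hence all four binary clauses on the variables of $a$ and $c$. Thus every binary clause is derivable, and every ternary clause arises as a compensation clause.

This takes polynomially many steps, say $t$. Run step $j$ with amount $2^{t-j}$. At least one unit of each conclusion remains, and at most $K'=2^t$ is spent from each soft input clause.

*The refutation.* Choose $K_i=K+K'$, with $K$ to be fixed, and spend $K'$ as above. Resolving $(p_i,K)$ with $\bar p_i\vee\bar q_i$ gives $(\bar q_i,K)$ and $(p_i\vee q_i,K)$. The pairs $q_i,\bar q_i$ now store $nK\Box$.

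Let $H'$ consist of the hard clauses and the clauses $p_i\vee q_i$. Each clause of $H$, written in the variables $p_i$, follows from $H'$ by at most $n$ resolution steps. So $H'$ has an LP refutation of polynomial size $s$. Scale it to have integer coefficients and $b>nK'$.

Carry it out as in Lemma 10, with $T=1$. This borrows at most $3\|\lambda\|+6s$, uses amounts of at most $\|\lambda\|+1$, and takes at most $\|\lambda\|$ from each $p_i\vee q_i$.

To apply Lemma 22, we first need $\mathcal B$ with weight $\|\lambda\|+1$. A copy of weight $m$ lets us split stored weight into another copy of weight $m$, so $O(\log\|\lambda\|)$ doublings suffice. A value of $K$ with polynomially many bits pays for these copies, for the loans, and for the uses of $p_i\vee q_i$.

Finally, merge the copies back and merge the stored pairs. The weight of $\Box$ reaches $n(K+K')+1$, because $b>nK'$. ∎
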